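# Estimators Which Can Be Plugged Into Every Functional

Claude

*Autonomous unpublished manuscript*

*Can one estimate of a density or a regression function be substituted into every real functional, and do nearly as well as the best estimator designed for that functional? We measure the loss by the factor by which the sample must be enlarged. We consider bounded regular models, which include all bounded parameter sets in white noise and all families of densities bounded away from zero and infinity. The factor stays bounded if and only if the model has finite metric dimension. Up to constants, also in the scale, it lies between $\sqrt D$ and $D$, where $D$ is the metric dimension at scales above $n^{-1/2}$. The lower bound holds as well for every rule that is linear in the functional, such as a posterior mean or a bootstrap bias correction, and for every rule that inspects the functional at fewer than $e^{c\sqrt D}$ points. The true order is $\sqrt D$ for unrestricted normal means and $D$ for Sobolev balls in white noise. For plug-in estimators in white noise it is $D$, up to logarithms, on every compact convex set with entropy of order $\varepsilon^{-1/\alpha}$, $\alpha>1/2$. Regularity cannot be dropped. For each $\beta\in(0,1/2)$ we construct a model with minimax Hellinger rate $n^{-\beta}$ in which maximum likelihood can be plugged into every functional at the cost of a constant factor.*

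*AMS subject classifications.* Primary 62G05, 62C20; secondary 62B10.

*Key words and phrases.* Plug-in property, metric dimension, minimax risk, bias correction.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with law $P_\vartheta$, $\vartheta\in\Theta$. A statistician computes a single estimate $\hat\vartheta$ from $N$ observations and publishes it. Each user has a real functional $\tau$ in mind and reports $\tau(\hat\vartheta)$. In which models can $\hat\vartheta$ be chosen so that no user does much worse than with a procedure designed for $\tau$? When this is impossible, how many more observations are needed? Would it help to publish a posterior, or to give the users a general method of bias correction?

Bickel and Ritov (2003) introduced the plug-in property as robustness of an estimator against the choice of loss function. They observed that regular parametric families have it for smooth functionals, and they constructed rate-minimax nonparametric estimators that are efficient over suitable Donsker classes of linear functionals. They also proved that, on a Sobolev ball in white noise, no rate-minimax estimator has mean squared error $O(1/n)$ uniformly over the unit ball of linear functionals. They took this to suggest that nonparametric models lack the property for large classes of functionals.

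We study the largest class, that of all functionals, with each one compared with its own minimax risk. Suppose that $N$ observations let the plug-in match, up to a constant, what any user could have obtained from $n$. We call $N/n$ the *price*. Let $D(\varepsilon)$ be Le Cam's metric dimension at scale $\varepsilon$. For bounded regular models, defined in Section 3.1, we prove that the least price satisfies
$$
c\sqrt{D(Cn^{-1/2})}-C\ \le\ \frac Nn\ \le\ C\Big(1+\sup_{\varepsilon\ge cn^{-1/2}}D(\varepsilon)\Big). \tag{1.1}
$$
No convexity, smoothness or product structure is assumed. Among these models, therefore, a plug-in at bounded price exists exactly when $\vartheta$ itself can be estimated at rate $n^{-1/2}$.

The lower bound is not a defect of substitution alone. It holds for every procedure that depends linearly on $\tau$, and for every procedure that uses $\tau$ and its derivatives at fewer than $e^{c\sqrt D}$ points. So none of the usual general recipes can be optimal for all functionals of a regular nonparametric model. Nevertheless, the suggestion of Bickel and Ritov is false without a regularity condition. There are nonparametric models, with unbounded likelihood ratios, in which maximum likelihood serves every user.

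Positive results for particular estimators were obtained by Nickl (2007) and Giné and Nickl (2008). Derumigny and Schmidt-Hieber (2023) proved bias-variance lower bounds in several standard models, and Ritov, Bickel, Gamst and Kleijn (2014) discussed the consequences of the plug-in property for Bayes procedures. For symmetric functionals of discrete distributions, Acharya, Das, Orlitsky and Suresh (2017) showed that one plug-in can be optimal for several functionals at once. Han (2021) showed that this fails at high accuracy, assuming that the estimator is already reasonably accurate. Like his, our lower bounds choose the functional together with the parameter.

A square root of the dimension also appears in sample amplification (Axelrod, Garg, Han, Sharan and Valiant, 2024) and in comparisons of testing with estimation (Gerber and Polyanskiy, 2024; Jia and Polyanskiy, 2025). The lower bounds in those papers concern particular families, product models or orthosymmetric convex sets. The upper bound in (1.1) is an adaptation of classical work of Le Cam and Birgé. Our contributions are the lower bounds and the counterexample.

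Section 2 gives the definitions and treats normal means. Section 3 proves the general lower bounds. Section 4 derives the characterization and evaluates the price for Sobolev balls and convex sets. Section 5 constructs the exceptional models.

## 2. Normal means

Write $\|Y\|_\vartheta=(E_\vartheta Y^2)^{1/2}$. The minimax risk of a functional is
$$
R_n(\tau)=\inf_T\sup_{\vartheta\in\Theta}\|T(X_1,\dots,X_n)-\tau(\vartheta)\|_\vartheta .
$$
A *rule* assigns to each bounded continuous $\tau:\Theta\to\mathbb R$ a statistic $\hat\tau$, based on $N$ observations and possibly on an independent randomization. It is a *plug-in* if $\hat\tau=\tau(\hat\vartheta)$, where $\hat\vartheta\in\Theta$ does not depend on $\tau$.

**Definition 2.1.** *Let $\Lambda\ge1$. A rule is $(n,\Lambda)$-universal if, for every bounded continuous $\tau$,*
$$
\sup_{\vartheta\in\Theta}\|\hat\tau-\tau(\vartheta)\|_\vartheta\le\Lambda R_n(\tau).
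$$
*Its price is $N/n$.*

Our positive results hold in fact for all measurable $\tau$. They start from the following remark. If $T$ has maximal risk at most $R$, then for all $u,\vartheta\in\Theta$,
$$
|\tau(u)-\tau(\vartheta)|\le R+|E_u(T-\tau(\vartheta))|. \tag{2.1}
$$

**Proposition 2.1.** *Let $P_\vartheta=\mathcal N(\vartheta,I_d)$ and $\Theta=\mathbb R^d$. If $N\ge3n\sqrt d$, then plugging in the sample mean is $(n,3)$-universal.*

**Proof.** Let $\ell_u=dP_u^n/dP_\vartheta^n$ and $g=T-\tau(\vartheta)$, as elements of $L_2(P_\vartheta^n)$. Let $U,U'$ be independent copies of the mean of $N$ observations. Since $\langle\ell_u,\ell_{u'}\rangle=\exp(n\langle u-\vartheta,u'-\vartheta\rangle)$,
$$
E\langle\ell_U,g\rangle^2=\langle E\,\ell_U\otimes\ell_U,\ g\otimes g\rangle
\le R^2\big(E\langle\ell_U,\ell_{U'}\rangle^2\big)^{1/2}
=R^2(1-4n^2/N^2)^{-d/4}\le 2R^2 .
$$
Apply (2.1) and let $R\downarrow R_n(\tau)$. ∎

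For this estimator the factor $\sqrt d$ is easy to explain. The distance from $\vartheta$ to a given point can be estimated within $d^{1/4}n^{-1/2}$, whereas at that point the plug-in errs by $\sqrt{d/N}$. The error is a bias, so one may hope to remove it by a general method. Such methods do attain minimax rates over smoothness classes of functionals (Koltchinskii and Zhilova, 2021). We shall see that, when every functional is compared with its own minimax risk, no linear method lowers the order $\sqrt d$.

## 3. Feasibility of a universal plug-in

### 3.1. Regular models

Let $\Theta$ be a subset of a separable Hilbert space $\mathcal L$, and let $B\ge1$. We use the following conditions.

**A1:** For all $\vartheta,\vartheta'\in\Theta$, $P_\vartheta\ll P_{\vartheta'}$ and $\int(dP_\vartheta/dP_{\vartheta'})^2\,dP_{\vartheta'}\le\exp(B\|\vartheta-\vartheta'\|^2)$.

**A2:** There are statistics $W(h)$ of one observation, linear in $h\in\mathcal L$, with $E_\vartheta W(h)=\langle h,\vartheta\rangle$ and $\operatorname{Var}_\vartheta W(h)\le B\|h\|^2$ for all $\vartheta\in\Theta$.

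**A3:** $\|\vartheta-\vartheta'\|^2\le B$ for all $\vartheta,\vartheta'\in\Theta$.

We call the model *regular* if A1 and A2 hold, and *bounded* if A3 holds. Here are three examples.

- The white noise model, $X_{ij}=\vartheta_j+Z_{ij}$ with independent standard normal $Z_{ij}$, is regular with $B=1$ for every $\Theta\subset\ell_2$.
- Any family of densities with respect to a probability $\mu$, uniformly bounded away from $0$ and $\infty$, is regular and bounded. Take $\mathcal L=L_2(\mu)$, assumed separable, and $W(h)=h(X)$.
- Regression, $Y=\vartheta(Z)+\mathcal N(0,1)$, with known design law and uniformly bounded $\vartheta$, is regular and bounded. Take $W(h)=Yh(Z)$.

A set is $\varepsilon$-separated if its distinct points are at distance at least $\varepsilon$. The *metric dimension* at scale $\varepsilon$ is
$$
D(\varepsilon)=\sup\log|S|,
$$
the supremum being over finite $\varepsilon$-separated sets $S\subset\Theta$ that lie within distance $4\varepsilon$ of some $\vartheta_*\in\Theta$.

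The functionals that obstruct plug-in are simple. Let $V\subset\mathcal L$ be finite dimensional, with orthogonal projection $\Pi$. Call an operator $Q$ on $V$ *admissible* if it is symmetric, positive definite and has Hilbert–Schmidt norm $\|Q\|_{HS}\le1$. Put $\|u\|_Q=\langle\Pi u,Q\Pi u\rangle^{1/2}$.

### 3.2. Plug-in estimators

The first theorem is a statement in probability. It assumes nothing about the accuracy of the estimator, which need not even lie in $\Theta$.

**Theorem 3.1.** *Assume A1 and A2. Let $4\le D\le D(\varepsilon)$, $D<\infty$, and $BN\varepsilon^2\le\sqrt D/400$. For every, possibly randomized, $\mathcal L$-valued estimator $\hat\vartheta$ based on $N$ observations, there are $\vartheta\in\Theta$ and an admissible $Q$ such that the functional $\tau(u)=\|u-\vartheta\|_Q$ satisfies*
$$
R_n(\tau)\le3\sqrt{B/n}\quad\text{for all }n\ge2,\qquad
P_\vartheta\big(|\tau(\hat\vartheta)-\tau(\vartheta)|\le\varepsilon/50\big)<e^{-\sqrt D/50}.
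$$

For instance, if $D(\varepsilon)\ge c\varepsilon^{-1/\alpha}$ for small $\varepsilon$, we may take $\varepsilon$ of order $N^{-2\alpha/(4\alpha+1)}$. Every estimator then misses the rate $N^{-1/2}$ by a power of $N$, with probability tending to one, on a functional (depending on $N$) for which that rate is attainable. Taking $\hat\vartheta$ to be a posterior draw shows that, for every prior, the posterior of some such functional concentrates away from the true value.

We need two lemmas.

**Lemma 3.1.** *Assume A2. For $\vartheta_0\in\mathcal L$, admissible $Q$ and $n\ge2$, the functional $\|\cdot-\vartheta_0\|_Q$ has $R_n\le3\sqrt{B/n}$.*

**Proof.** Split the sample into two groups of size $m=\lfloor n/2\rfloor\ge n/3$. By A2 they give independent unbiased estimators $\bar W_1,\bar W_2$ of $\Pi\vartheta$, with covariance at most $\sigma^2I$, where $\sigma^2=B/m$. The statistic
$$
\hat q=\langle\bar W_1-\Pi\vartheta_0,\,Q(\bar W_2-\Pi\vartheta_0)\rangle
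$$
has mean $q=\|\vartheta-\vartheta_0\|_Q^2$ and variance at most $2\sigma^2q+\sigma^4$. Now $(\sqrt{\hat q_+}-\sqrt q)^2$ is bounded both by $|\hat q-q|$ and by $(\hat q-q)^2/q$. Use the first bound if $q\le\sigma^2$ and the second otherwise. In both cases the expectation is at most $3\sigma^2\le 9B/n$. ∎

The second lemma is the main tool. It replaces Fano's inequality in a situation where the estimator may be arbitrarily far from $\vartheta$, and is only known to be close to it in each seminorm $\|\cdot\|_Q$ separately. Write
$$
\mathcal E(\vartheta,Q)=\{u\in V:\|u-\vartheta\|_Q\le\varepsilon/50\}.
$$

**Lemma 3.2.** *Let $S\subset V$ be finite and $\varepsilon$-separated, let $p>0$, and let $\nu$ be a measure on $V$ of mass at most one. Suppose that for each $\vartheta\in S$ there is $f_\vartheta\ge0$ with*
$$
\int f_\vartheta^2\,d\nu\le L,\qquad \int_{\mathcal E(\vartheta,Q)}f_\vartheta\,d\nu\ge p\quad\text{for all admissible }Q .
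$$
*Put $\kappa=\log(L/p^2)$. Then*
$$
\log|S|\le75\kappa^2+2. \tag{3.1}
$$
*If also $\|u-\vartheta\|\le a\varepsilon$ for all $\vartheta\in S$ and $\nu$-almost all $u$, where $a\ge1$, then*
$$
\log|S|\le26a^2\kappa+2. \tag{3.2}
$$

**Proof.** *Step 1: an auxiliary experiment.* Fix $\vartheta\in S$, and put $d\mu=f_\vartheta\, d\nu$ and $t=\varepsilon/50$. Let $\mathcal C$ be the set of matrices
$$
\Sigma(\rho)=\int(u-\vartheta)(u-\vartheta)^T\,d\rho(u),
$$
where $\rho$ ranges over probabilities with bounded support such that $\rho\le\mu/p$. This set is convex. It is not empty, since $\rho$ may be $\mu$ conditioned on any $\mathcal E(\vartheta,Q)$.

Let $\Sigma_0$ be the point of least Hilbert–Schmidt norm in the closure of $\mathcal C$, and let $s$ be that norm. If $s>0$, then $Q_0=\Sigma_0/s$ is positive semidefinite and $\operatorname{tr}(Q_0\Sigma)\ge s$ for all $\Sigma\in\mathcal C$. The operator $Q=\frac34Q_0+\frac14(\dim V)^{-1/2}I$ is admissible. Conditioning $\mu$ on $\mathcal E(\vartheta,Q)$ gives $s\le\frac43t^2$. Hence there is a probability $\rho_\vartheta\le\mu/p$ with
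$$
\|\Sigma(\rho_\vartheta)\|_{HS}\le2t^2\le(\varepsilon/32)^2. \tag{3.3}
$$
By Jensen's inequality, the Kullback–Leibler divergence of $\rho_\vartheta$ from $\nu/\nu(V)$ is at most $\log\int(d\rho_\vartheta/d\nu)^2d\nu\le\kappa$. So, for $\vartheta$ uniform on $S$ and $U\sim\rho_\vartheta$, the mutual information satisfies $I(\vartheta;U)\le\kappa$.

*Step 2: a test of equality.* Let $Y=(U_1,U_2)\sim\rho_\vartheta^2$ and $Y'=(U_1',U_2')\sim\rho_{\vartheta'}^2$ be independent, and put
$$
\Psi(Y,Y')=\langle U_1-U_1',\,U_2-U_2'\rangle .
$$
Write $U_i-U_i'=\Delta+\zeta_i$ with $\Delta=\vartheta-\vartheta'$. The $\zeta_i$ are i.i.d., and $\Gamma=E\zeta_1\zeta_1^T\preceq2\Sigma(\rho_\vartheta)+2\Sigma(\rho_{\vartheta'})$. Thus $\|\Gamma\|_{HS}\le(\varepsilon/16)^2$. Since $E\langle\zeta_1,\zeta_2\rangle^2=\|\Gamma\|_{HS}^2$,
$$
\big(E(\Psi-\|\Delta\|^2)^2\big)^{1/2}\le\varepsilon\|\Delta\|/8+\varepsilon^2/256 .
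$$
By Chebyshev's inequality, the event $\{\Psi\ge\varepsilon^2/2\}$ has probability at most $1/10$ if $\vartheta=\vartheta'$, and at least $9/10$ otherwise.

*Step 3: conditioning.* We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Let $\vartheta$ be uniform on $S$ and, given $\vartheta$, let $Y_1,Y_2,\dots$ be i.i.d. $\rho_\vartheta^2$. Put $Y^j=(Y_1,\dots,Y_j)$ and $a_j=I(\vartheta;Y_{j+1}\mid Y^j)$. Expanding $I(\vartheta,Y_{j+1};Y_{j+2}\mid Y^j)$ by the chain rule in both orders gives
$$
I(Y_{j+1};Y_{j+2}\mid Y^j)=a_j-a_{j+1}.
$$
The $a_j$ therefore decrease from $a_0\le2\kappa$, and there is $j\le25\kappa$ with $a_j-a_{j+1}\le2/25$.

Draw $\vartheta'$ from the posterior given $Y^j$, conditionally independently of $(\vartheta,Y_{j+1})$, and then draw $Y'\sim\rho_{\vartheta'}^2$. By Pinsker's inequality, the laws of $(Y_{j+1},Y')$ and $(Y_{j+1},Y_{j+2})$ are within $1/5$ in total variation. Step 2 gives
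$$
\tfrac9{10}P(\vartheta'\ne\vartheta)\le P\big(\Psi(Y_{j+1},Y')\ge\varepsilon^2/2\big)\le\tfrac1{10}+\tfrac15 .
$$
So $\vartheta'$, a randomized function of $Y^j$, equals $\vartheta$ with probability at least $2/3$. By Fano's inequality,
$$
\tfrac23\log|S|-\log2\le I(\vartheta;Y^j)\le2\kappa j\le50\kappa^2,
$$
which proves (3.1).

For (3.2), let $\bar U$ be the mean of $J=\lceil16a^2\rceil\le17a^2$ draws from $\rho_\vartheta$. By (3.3) its bias has norm at most $\varepsilon/32$, so $E\|\bar U-\vartheta\|^2\le\varepsilon^2(1/1024+1/16)$. The point of $S$ nearest to $\bar U$ is then $\vartheta$ with probability at least $2/3$. Fano's inequality gives $\frac23\log|S|-\log2\le J\kappa$. ∎

**Proof of Theorem 3.1.** Take $S$ and $\vartheta_*$ as in the definition of $D(\varepsilon)$, with $\log|S|\ge D$, and let $V$ be the span of $S$. Let $\nu$ be the law of $\Pi\hat\vartheta$ under $\vartheta_*$, and let $f_\vartheta$ be the density of its law under $\vartheta\in S$. By A1 and data processing, $\int f_\vartheta^2d\nu\le e^{16BN\varepsilon^2}$.

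The bound on $R_n$ is Lemma 3.1. If the probability bound failed for all $\vartheta\in S$ and all admissible $Q$, Lemma 3.2 would apply with $p=e^{-\sqrt D/50}$ and $\kappa\le2\sqrt D/25$. It would give $D\le0.48D+2$, contradicting $D\ge4$. ∎

### 3.3. Bayes rules and bias corrections

We now allow more than substitution.

**Definition 3.1.** *A rule is* linear *if $\tau\mapsto\hat\tau$ is linear. It is a* $k$-query rule *if it chooses points $U_1,\dots,U_k\in\Theta$ in turn, learns the germ of $\tau$ at each, and otherwise makes no use of $\tau$. Each choice, and the final output, may depend arbitrarily on the data, the randomization and the earlier answers.*

Posterior means, the jackknife and iterated bootstrap corrections of any order are linear. Taylor or influence function corrections of any order around finitely many pilot estimates are query rules. A plug-in is both linear and a 1-query rule. In formulas we put $k=1$ for linear rules.

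**Theorem 3.2.** *Assume A1 and A2, and let $n\ge2$. Suppose that a linear rule or a $k$-query rule based on $N$ observations is $(n,\Lambda)$-universal. Then for every $\varepsilon\ge600\Lambda\sqrt{B/n}$,*
$$
D(\varepsilon)\le75\kappa^2+2,\qquad\text{where }\ \kappa=16BN\varepsilon^2+2\log\big(3k(1+\Lambda)\big). \tag{3.4}
$$
*In particular, with $c,C>0$ depending only on $B$ and $\Lambda$,*
$$
N/n+\log k\ \ge\ c\sqrt{D\big(600\Lambda\sqrt{B/n}\big)}-C .
$$

For $\Theta=\mathbb R^d$ we have $D(\varepsilon)\ge d$, by comparing volumes. Proposition 2.1 thus shows that the theorem is sharp in order.

For linear rules we use the little Grothendieck theorem (see Pisier, 2012, Section 5). It states that if $K$ is a compact Hausdorff space and $\mathcal A$ is a bounded linear map from $C(K)$ to a real Hilbert space, then there is a probability $\nu$ on $K$ such that $\|\mathcal Ag\|\le\sqrt{\pi/2}\,\|\mathcal A\|\,\|g\|_{L_2(\nu)}$ for all $g$.

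**Proof of Theorem 3.2.** Take $S$ and $\vartheta_*$ as in the definition of $D(\varepsilon)$, and any finite dimensional $V\supset S$. Fix a smooth $\phi:[0,\infty)\to[0,1]$ with $\phi=1$ near $0$, $\phi=0$ on $[1,\infty)$ and $|\phi'|\le2$. For $\vartheta\in S$ and admissible $Q$ let
$$
\tau_{\vartheta,Q}(u)=\phi\big(50\|u-\vartheta\|_Q/\varepsilon\big).
$$
This functional equals 1 at $\vartheta$ and vanishes unless $\Pi u\in\mathcal E(\vartheta,Q)$. By Lemma 3.1 its minimax risk is at most $300\sqrt{B/n}/\varepsilon\le1/(2\Lambda)$. Hence
$$
\|\hat\tau_{\vartheta,Q}-1\|_\vartheta\le1/2. \tag{3.5}
$$
We verify the hypothesis of Lemma 3.2 with $p=1/2$ and $\log(L/p^2)\le\kappa$.

*Linear rules.* Let $K$ be the closure of $\Pi\Theta$ in the one-point compactification of $V$. For $g\in C(K)$ let $\mathcal Ag$ be the estimate of the functional $g\circ\Pi$. Since $R_n(g\circ\Pi)\le\|g\|_\infty$, universality gives $\|\mathcal Ag\|_{\vartheta_*}\le(1+\Lambda)\|g\|_\infty$. Let $\nu$ be the probability given by Grothendieck's theorem. By A1 and the Cauchy–Schwarz inequality, for $\vartheta\in S$,
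$$
|E_\vartheta\mathcal Ag|^2\le e^{16BN\varepsilon^2}\|\mathcal Ag\|_{\vartheta_*}^2\le L\|g\|_{L_2(\nu)}^2,\qquad L=\tfrac\pi2(1+\Lambda)^2e^{16BN\varepsilon^2}.
$$
Therefore $E_\vartheta\mathcal Ag=\int gf_\vartheta\,d\nu$ for some $f_\vartheta$ with $\int f_\vartheta^2d\nu\le L$. By (3.5),
$$
\tfrac12\le E_\vartheta\hat\tau_{\vartheta,Q}\le\int_{\mathcal E(\vartheta,Q)}|f_\vartheta|\,d\nu .
$$
Lemma 3.2 applies to $|f_\vartheta|$ and the restriction of $\nu$ to $V$.

*Query rules.* Run the rule on the zero functional, and let $U_1,\dots,U_k$ be its queries. Its output is $0$ almost surely, because $R_n(0)=0$. If no $\Pi U_i$ lies in the closed set $\mathcal E(\vartheta,Q)$, the run on $\tau_{\vartheta,Q}$ is identical and also returns $0$. By (3.5) this event has $P_\vartheta$-probability at most $1/4$.

Let $I$ be an independent uniform index in $\{1,\dots,k\}$. Let $\nu$ be the law of $\Pi U_I$ under $\vartheta_*$, and let $f_\vartheta$ be $k$ times the density of its law under $\vartheta$. Then $\int f_\vartheta^2d\nu\le k^2e^{16BN\varepsilon^2}$, and
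$$
\int_{\mathcal E(\vartheta,Q)}f_\vartheta\,d\nu=\sum_{i=1}^kP_\vartheta\big(\Pi U_i\in\mathcal E(\vartheta,Q)\big)\ge\tfrac34 .
$$

In both cases (3.1) gives (3.4). ∎

For query rules the proof uses only infinitely differentiable functionals, so the rule need not be defined on others. Note also that in both cases the measure on $V$ is carried by the closure of $\Pi\Theta$.

## 4. The price of plug-in

### 4.1. Main results

The following upper bound uses the tournament estimator of Le Cam (1973) and Birgé (1983, 2006), with the modulus of continuity argument of Donoho and Liu (1991). We give the proof because we need an exponential moment.

**Theorem 4.1.** *Assume A1–A3. Let $\varepsilon=1/(5\sqrt{Bn})$ and $\bar D=\sup_{\eta\ge\varepsilon}D(\eta)<\infty$. There is an absolute constant $C$ such that, if $N\ge CB^2n(1+\bar D)$, some $\Theta$-valued estimator satisfies*
$$
\sup_\vartheta E_\vartheta\exp\big(Bn\|\hat\vartheta-\vartheta\|^2\big)\le4. \tag{4.1}
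$$
*Its plug-in is $(n,3)$-universal.*

**Proof.** Let $S$ be a maximal $\varepsilon$-separated subset of $\Theta$. By induction on $j$, a ball of radius $4^j\varepsilon$ centered in $\Theta$ contains at most $e^{j\bar D}$ points of $S$. In particular $S$ is finite.

Consider $u,v\in S$ with $\Delta=\|u-v\|\ge4\varepsilon$. Divide the data into blocks of size $\lceil64B/\Delta^2\rceil\le65B/\Delta^2$. Each block votes for $u$ or $v$ by comparing its mean of $W((v-u)/\Delta)$ with the value at the midpoint of $u$ and $v$. The majority wins, with ties broken in a fixed way. If $\|\vartheta-u\|\le\varepsilon$, each block votes for $v$ with probability at most $1/4$. By Hoeffding's inequality, $v$ then beats $u$ with probability at most $\exp(-N\Delta^2/(1040B))$.

Let $r(u)$ be the largest distance from $u$ to a point that beats it, or $0$ if there is none. Let $\hat\vartheta$ minimize $r$ over $S$, and take $u\in S$ with $\|\vartheta-u\|\le\varepsilon$. Either $\|\hat\vartheta-u\|<4\varepsilon$, or one of $\hat\vartheta,u$ beats the other, and then $\|\hat\vartheta-u\|\le r(u)$. Writing $\Delta_v=\|v-u\|$, we obtain
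$$
E_\vartheta e^{Bn\|\hat\vartheta-\vartheta\|^2}\le e+\sum_{v:\ \Delta_v\ge4\varepsilon}\exp\Big(2Bn\Delta_v^2-\frac{N\Delta_v^2}{1040B}\Big).
$$
The shell $4^j\varepsilon\le\Delta_v<4^{j+1}\varepsilon$ contains at most $e^{(j+1)\bar D}$ points, so the sum is at most 1 when $C$ is large. This proves (4.1).

By (2.1), A1 and the Cauchy–Schwarz inequality,
$$
|\tau(u)-\tau(\vartheta)|\le R_n(\tau)\big(1+e^{Bn\|u-\vartheta\|^2/2}\big).
$$
Universality now follows from (4.1). ∎

Theorems 3.2 and 4.1 prove (1.1). They also lead to a characterization. In its third condition the constant may depend on the functional in any way.

**Theorem 4.2.** *Under A1–A3 the following are equivalent.*

1. *$\sup_{\varepsilon>0}D(\varepsilon)<\infty$.*
2. *There are estimators with $\sup_\vartheta E_\vartheta\|\hat\vartheta_N-\vartheta\|^2=O(1/N)$.*
3. *There are $\Theta$-valued estimators $\hat\vartheta_N$ such that, for each bounded continuous $\tau$ with $R_N(\tau)=O(N^{-1/2})$,*
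$$\sup_\vartheta\|\tau(\hat\vartheta_N)-\tau(\vartheta)\|_\vartheta=O(N^{-1/2}).$$
4. *For some $\Lambda$ and $M$, and every $n$, there is an $(n,\Lambda)$-universal plug-in of price at most $M$.*
5. *For some $\Lambda$, $M$ and $k$, and every $n$, there is an $(n,\Lambda)$-universal linear or $k$-query rule of price at most $M$.*

**Proof.** By Theorem 4.1, condition 1 implies 2, 3 and 4. Clearly 4 implies 5. For the converses we need only consider $\varepsilon\le\sqrt B$, since otherwise $D(\varepsilon)=0$.

Under 5, apply (3.4) with $n=\lceil(600\Lambda)^2B/\varepsilon^2\rceil$. Then $N\varepsilon^2$ is bounded, and so is $D(\varepsilon)$.

Under 2, a sample of size $N=\lceil C/\varepsilon^2\rceil$ identifies a point of an $\varepsilon$-separated set with probability $2/3$. Fano's inequality and A1 give $\frac23D(\varepsilon)\le16BN\varepsilon^2+\log2$.

Assume 3. Each $R_n$ is a seminorm dominated by $\|\cdot\|_\infty$. Hence the bounded continuous $\tau$ for which
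$$
\|\tau\|_*=\|\tau\|_\infty+\sup_n\sqrt n\,R_n(\tau)
$$
is finite form a Banach space. On it the seminorms $\sqrt N\sup_\vartheta\|\tau(\hat\vartheta_N)-\tau(\vartheta)\|_\vartheta$ are continuous and pointwise bounded. By the uniform boundedness principle they are at most $C\|\tau\|_*$.

By Lemma 3.1 and A3, the functionals of Theorem 3.1 have $\|\tau\|_*\le4\sqrt B$. Their plug-in risk is therefore at most $C_1N^{-1/2}$, with $C_1$ fixed. For $N=\lceil(200C_1/\varepsilon)^2\rceil$, the error of each is at most $\varepsilon/50$ with probability at least $15/16$. As $N\varepsilon^2$ is bounded, Theorem 3.1 bounds $D(\varepsilon)$ uniformly in $\varepsilon$. ∎

### 4.2. Sobolev balls

In the example of Bickel and Ritov, the upper bound in (1.1) is the correct one for all the rules we have considered.

**Theorem 4.3.** *In white noise, let $\Theta=\{\vartheta:\sum_i i^{2\alpha}\vartheta_i^2\le1\}$, $\alpha>0$. There is an $(n,3)$-universal plug-in of price $O(n^{1/(2\alpha)})$. For fixed $\Lambda$ and large $n$, every $(n,\Lambda)$-universal linear or $k$-query rule satisfies*
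$$
N/n+\log k\ge c\,n^{1/(2\alpha)},\qquad c=c(\alpha,\Lambda)>0 .
$$

**Proof.** The entropy of $\Theta$ is of order $\varepsilon^{-1/\alpha}$, so the first claim follows from Theorem 4.1.

For the second, let $d$ be the largest integer with $\varepsilon=(2d)^{-\alpha}\ge600\Lambda/\sqrt n$. Then $d\asymp n^{1/(2\alpha)}$ and $n\varepsilon^2=O(1)$. Let $V$ be spanned by the coordinates $d<i\le2d$. By the Varshamov–Gilbert bound, the vectors of $V$ with entries $\pm\varepsilon/\sqrt d$ contain an $\varepsilon$-separated set $S$ with $\log|S|\ge d/8$. This set lies in $\Theta$, within $\varepsilon$ of $\vartheta_*=0$.

Every point of $\Pi\Theta$ has norm at most $2^\alpha\varepsilon$. So in the proof of Theorem 3.2 we may use (3.2), with $a=2^\alpha+1$, in place of (3.1). This gives $d/8\le26a^2\kappa+2$, with $\kappa$ as in (3.4) and $B=1$. ∎

### 4.3. Convex models

For plug-in estimators, the same conclusion holds up to logarithms on a much wider class of convex sets. The reason is that an estimator which respects the constraints must have a bias nearly as large as the minimax rate, however large its variance is allowed to be. Let $H(\varepsilon)$ be the logarithm of the least number of $\varepsilon$-balls centered in $\Theta$ that cover $\Theta$.

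**Theorem 4.4.** *In white noise, let $\Theta\subset\ell_2$ be compact and convex, with $H(\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$ for some $\alpha>1/2$. Put $\gamma=\frac{2\alpha}{2\alpha+1}+\frac1{2\alpha-1}$. There is $c>0$ such that, for large $N$, every possibly randomized $\Theta$-valued estimator satisfies*
$$
\sup_{\vartheta\in\Theta}\|E_\vartheta\hat\vartheta-\vartheta\|\ge cN^{-\alpha/(2\alpha+1)}(\log N)^{-\gamma}. \tag{4.2}
$$
*Consequently, for fixed $\Lambda\ge3$, the least price of an $(n,\Lambda)$-universal plug-in is $n^{1/(2\alpha)}$ up to a power of $\log n$.*

Write $w(K)=E\sup_{x\in K}\langle G,x\rangle$, with $G$ standard normal. Recall that $w(TK)\le\|T\|w(K)$ for linear $T$. We use a theorem of Figiel, Tomczak-Jaegermann and Pisier (see Pisier, 1989, Chapters 2 and 3). For every symmetric convex body $K\subset\mathbb R^m$, $m\ge2$, there is a positive definite $T$ with
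$$
w(TK)\,E\|G\|_{TK}\le Cm\log m, \tag{4.3}
$$
where $\|\cdot\|_{TK}$ is the norm with unit ball $TK$. The next lemma follows the method of Milman and Pisier (1987).

**Lemma 4.1.** *Let $\alpha>1/2$. Let $K\subset\mathbb R^m$ be compact, convex and symmetric, and suppose that for each $\eta>0$ it is covered by at most $\exp(C_0\eta^{-1/\alpha})$ balls of radius $\eta$. For every integer $k\ge2$ there is a subspace of dimension at most $k$ such that the projection of $K$ on its orthogonal complement has width at most $Ck^{1/2-\alpha}\log k$. Here $C$ depends only on $C_0$ and $\alpha$.*

**Proof.** Suppose $m>k$. We find an orthogonal projection $P$ of rank $l=\lceil m/2\rceil$ with $w(PK)\le Cm^{1/2-\alpha}\log m$. Repeating this for $(I-P)K$, until the remaining dimension is at most $k$, and adding the widths, proves the lemma.

Let $K'$ be the closed $\eta$-neighborhood of $K$, where $\eta=m^{-\alpha}$. Take $T$ as in (4.3) for $K'$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. Let $P$ project on the first $l$ eigenvectors, so that $w(PK)\le w(TK')/\lambda_l$.

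Let $F$ be spanned by the eigenvectors $l,\dots,m$, so that $\dim F\ge m/2$. The section $K'\cap F$ is covered by $e^{C_0m}$ balls of radius $2\eta$. Hence $TK'\cap F=T(K'\cap F)$ has no more volume than a ball in $F$ of radius $2e^{2C_0}\eta\lambda_l$.

Let $G_F$ be the projection of $G$ on $F$. By polar integration and Jensen's inequality, the ball with the volume of $TK'\cap F$ has radius at least
$$
E\|G_F\|\big/E\|G_F\|_{TK'}\ \ge\ c\sqrt m\big/E\|G\|_{TK'} .
$$
Thus $1/\lambda_l\le C\eta\,E\|G\|_{TK'}/\sqrt m$. By (4.3), $w(PK)\le C\eta\sqrt m\log m$. ∎

**Proof of Theorem 4.4.** Let $d=C_1(N\log^2N)^{1/(2\alpha+1)}$, with $C_1$ a large constant, and let $\varepsilon=d^{-\alpha}$. For a large constant $A$ we have $H(\varepsilon)-H(A\varepsilon)\ge cd$. So some ball of radius $A\varepsilon$ centered in $\Theta$ contains an $\varepsilon$-separated $S\subset\Theta$ with $\log|S|\ge cd$. Translate so that the center is $0$. By Sudakov's inequality, $w(S)\ge2w_0$, where $w_0=c_1d^{1/2-\alpha}$.

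*Choice of a projection.* Work in the span $F$ of $S$, and let $K$ be the projection of $\Theta-\Theta$ on $F$. Apply Lemma 4.1 to $K$ with
$$
k_1=\lfloor c_2d\rfloor,\qquad k_2=\lceil C_2d(\log d)^{2/(2\alpha-1)}\rceil,
$$
obtaining subspaces $V_1$ and $V_2$. For small $c_2$, the projection of $S$ on $V_1$ has width at most $A\varepsilon\sqrt{k_1}\le w_0/2$. For large $C_2$, its projection on $(V_1+V_2)^\perp$ has width at most $w_0/2$. Let $\Pi$ project on $(V_1+V_2)\cap V_1^\perp$. Then
$$
\operatorname{rank}\Pi\le k_2,\qquad w(\Pi S)\ge w_0,\qquad w(\Pi\Theta)\le Cw_0\log d .
$$

*Choice of a prior.* Let $G$ be standard normal in the range of $\Pi$, and put $s=A^2\varepsilon^2/w_0$. Let $\vartheta(G)$ be the point of $\operatorname{conv}S\subset\Theta$ nearest to $sG$. It maximizes $\langle G,v\rangle-\|v\|^2/(2s)$ over $\operatorname{conv}S$, so
$$
E\langle G,\vartheta(G)\rangle\ge w(\Pi S)-A^2\varepsilon^2/(2s)\ge w_0/2. \tag{4.4}
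$$
The map $G\mapsto\vartheta(G)$ is $s$-Lipschitz. Let $J$ be its derivative, which exists almost everywhere and satisfies $\|J\|\le s$.

*The mean of the estimator.* The function $m(\vartheta)=E_\vartheta\Pi\hat\vartheta$ is smooth on $F$, with bounded derivative. Its derivative in direction $v$ is $\sqrt N\,E_\vartheta[\Pi\hat\vartheta\,\langle Z,v\rangle]$, where $Z$ is the projection of $\sqrt N(\bar X-\vartheta)$ on $F$.

Now draw the data with parameter $\vartheta(G)$. Then $Z$ is standard normal and independent of $G$. Gaussian integration by parts in $G$ gives
$$
E\langle G,m(\vartheta(G))\rangle=\sqrt N\,E\langle\Pi\hat\vartheta,J^TZ\rangle\le s\sqrt N\,w(\Pi\Theta). \tag{4.5}
$$
The inequality holds because $\hat\vartheta\in\Theta$ and, given $G$, the vector $J^TZ$ is centered normal with covariance at most $s^2I$.

The right side of (4.5) is at most $CA^2\varepsilon^2\sqrt N\log d$. This is at most $w_0/4$ when $C_1$ is large. Subtracting (4.5) from (4.4), and using $E\|G\|\le\sqrt{k_2}$, we find that the supremum in (4.2) is at least $w_0/(4\sqrt{k_2})$. This is (4.2).

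Finally, a linear functional of norm one has $R_n\le n^{-1/2}$. An $(n,\Lambda)$-universal plug-in therefore has bias at most $\Lambda n^{-1/2}$ in norm, and (4.2) gives the lower bound on its price. The upper bound is Theorem 4.1. ∎

## 5. Construction of a nonparametric model with a universal plug-in

Theorem 4.2 might suggest that a universal plug-in at bounded price forces a parametric rate in any model. It does not. The construction uses uniform distributions on binary subspaces. Bansal, Caro and Mahajan (2026) use such distributions to show that a sample can be hard to enlarge. We use the fact that the span of a sample can generate a somewhat smaller sample that looks genuine.

Fix $a>0$. For $j\ge0$ let $w_j=2^{-j-1}$. Let $d_0=0$ and $d_j=\lceil2^{aj}\rceil$ for $j\ge1$. The parameter is a sequence $\vartheta=(V_0,V_1,\dots)$, where $V_j$ is an arbitrary linear subspace of $\mathbb F_2^{d_j}$. An observation consists of a label $j$, drawn with probability $w_j$, and a uniform point of $V_j$.

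Let $\hat V_j$ be the span of the observed points with label $j$. Then $\hat\vartheta=(\hat V_j)$ is a maximum likelihood estimator. Let $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

**Theorem 5.1.** *In this model the minimax risk for the loss $h^2$ is of order $N^{-1/(1+a)}$, and $\hat\vartheta$ attains this order. Moreover, if $N\ge128n$, then for every functional $\tau$,*
$$
\sup_\vartheta\|\tau(\hat\vartheta)-\tau(\vartheta)\|_\vartheta\le4R_n(\tau).
$$

**Proof.** Fix $\vartheta$, and put $r_j=\dim\hat V_j$ and $x_j=Nw_j$. Since $x_{j+1}=x_j/2$, comparison with an integral gives
$$
\sum_jx_je^{-sx_j}\le2/s,\qquad s>0. \tag{5.1}
$$
Call level $j$ *incomplete* if $\hat V_j\ne V_j$, and *bad* if it is incomplete and $r_j<x_j/4$. While a level is incomplete, each new observation raises $r_j$ with conditional probability at least $w_j/2$. By Chernoff's bound,
$$
P_\vartheta(j\text{ is bad})\le e^{-x_j/16}. \tag{5.2}
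$$

*The global rate.* The loss of $\hat\vartheta$ is at most the total weight of the incomplete levels. An incomplete level with $d_j\le x_j/4$ is bad. By (5.1) and (5.2), the risk is therefore at most
$$
\sum_{j:\,d_j>x_j/4}w_j+32/N=O(N^{-1/(1+a)}).
$$

For the lower bound, take the least $j$ with $d_j\ge2x_j+3$, so that $w_j\asymp N^{-1/(1+a)}$. Let $V_j$ be a uniformly random hyperplane, and let the other subspaces be $\{0\}$. With probability at least $1/2$, at most $2x_j$ observations have label $j$. The posterior is then uniform on at least seven hyperplanes. Two distinct hyperplanes give $h^2=w_j/2$, so the Bayes risk is at least $cw_j$.

*Functionals.* Let $T$ be based on $n$ observations and have maximal risk at most $R$. Let $\mathcal G$ be the set of samples of size $n$ in which, at every incomplete level, the points with that label are linearly independent. Both $\mathcal G$ and $m=P_{\hat\vartheta}^n(\mathcal G)$ depend on the data only through $\mathbf r=(r_j)$.

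Given $\mathbf r$, the $\hat V_j$ are independent, and each is uniform among the $r_j$-dimensional subspaces of $V_j$. This follows from invariance under the linear automorphisms of the $V_j$. A given set of $l$ independent points of $V_j$ thus lies in $\hat V_j$ with conditional probability $0$ if $l>r_j$, and otherwise
$$
\prod_{i<l}\frac{2^{r_j}-2^i}{|V_j|-2^i}\le\Big(\frac{2^{r_j}}{|V_j|}\Big)^l .
$$
It follows that
$$
E\big[P_{\hat\vartheta}^n(\{y\})\mid\mathbf r\big]\le P_\vartheta^n(\{y\})\qquad\text{for all }y\in\mathcal G. \tag{5.3}
$$
Integrate the inequality
$$
(\tau(\hat\vartheta)-\tau(\vartheta))^2\le2(T(y)-\tau(\hat\vartheta))^2+2(T(y)-\tau(\vartheta))^2
$$
over $y\in\mathcal G$ with respect to $P^n_{\hat\vartheta}$. By (5.3),
$$
m\,E\big[(\tau(\hat\vartheta)-\tau(\vartheta))^2\mid\mathbf r\big]\le4R^2 .
$$
It remains to show that $E(1/m)\le4$.

Let $j^*$ be the first bad level. Level $0$ is never bad. If no level is bad, put $j^*=\infty$ and $w_{j^*}=0$. In a new sample of size $n$ from $P_{\hat\vartheta}$, all labels are below $j^*$ with probability $(1-2w_{j^*})^n\ge e^{-4nw_{j^*}}$. Given this event, the number $n_j$ of labels equal to $j$ is binomial with success probability at most $2w_j$. Hence $E2^{n_j}\le e^{2nw_j}\le e^{x_j/64}$.

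Now $l$ uniform points of an $r$-dimensional binary space are dependent with probability at most $(2^l-1)2^{-r}$, and every incomplete level below $j^*$ has $r_j\ge x_j/4$. By (5.1), the conditional probability that the new sample is outside $\mathcal G$ is at most
$$
\sum_j(e^{x_j/64}-1)2^{-x_j/4}\le\frac1{64}\sum_jx_je^{-x_j/8}\le\frac14 .
$$
Thus $m\ge\frac34e^{-4nw_{j^*}}$. Finally, by (5.1) and (5.2),
$$
Ee^{4nw_{j^*}}\le1+\sum_j(e^{x_j/32}-1)e^{-x_j/16}\le1+\frac1{32}\sum_jx_je^{-x_j/32}\le3 .
$$
So $E(1/m)\le4$. Let $R\downarrow R_n(\tau)$ to finish. ∎

As $a$ varies, the Hellinger rate $N^{-1/(2+2a)}$ takes every polynomial order slower than $N^{-1/2}$. These models violate A1, since a single rare observation can exclude most of the alternatives. Slow global convergence is therefore not by itself an obstacle to plugging in every functional. By Theorem 4.2, it becomes one when the likelihood ratios are bounded.

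## References

[1] Acharya, J., Das, H., Orlitsky, A. and Suresh, A. T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *Proc. ICML*.

[2] Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**. arXiv:2201.04315.

[3] Bansal, N., Caro, M. C. and Mahajan, G. (2026). Cloning is as hard as learning for stabilizer states. arXiv:2604.15269.

[4] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033–1053.

[5] Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65**, 181–237.

[6] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**, 273–325.

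[7] Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**, 1510–1533.

[8] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

[9] Gerber, P. R. and Polyanskiy, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* **70**.

[10] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. *Probab. Theory Related Fields* **141**, 333–387.

[11] Han, Y. (2021). On the high accuracy limitation of adaptive property estimation. *Proc. AISTATS*. arXiv:2008.11964.

[12] Jia, Z. and Polyanskiy, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

[13] Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57**. arXiv:1810.02767.

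[14] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38–53.

[15] Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. *Ann. Probab.* **15**, 292–304.

[16] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**, 385–403.

[17] Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138**, 411–449.

[18] Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.

[19] Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* **49**, 237–323.

[20] Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

[21] Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* **29**, 619–639.
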